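# The Never-Worse Relation for Two Weight Functions Is coETR-Complete in Trivially Parametric MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes (MDPs) of which only the graph is known. For one weight function on the targets, Engelen, Pérez and Rao showed that the never-worse relation between states depends only on the order of the weights and is coNP-complete. We study what happens when each of the two states is evaluated with its own weight function. This problem is coETR-complete already for one fixed pair of weight functions that rank four targets in the same strict order. The input is then just a graph with two marked states: there are no known probabilities, shared parameters or prescribed strategies. We also construct three-target MDPs in which the answer changes at a weight generating any given real number field, and others in which the relation fails by only a doubly exponentially small amount. For Markov chains, the problem stays in coNP.

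## 1 Introduction

The graph of an MDP is often known when its transition probabilities are not. The *never-worse relation* (NWR) of Le Roux and Pérez [9] describes what the graph reveals about optimal values. A state $w$ is never worse than $v$ if the value of $v$ is at most that of $w$ for every choice of probabilities. For reachability, deciding this is coNP-complete. Their proof also yields a zero-one law: when the relation fails, the two values can be brought arbitrarily close to $1$ and $0$.

Engelen, Pérez and Rao [5] added weights to the targets. For *trivially parametric* MDPs, where each transition has its own unknown probability, they remove the weights by a construction that uses only their order. The NWR therefore remains in coNP [5, Theorems 2 and 3]. With polynomial transition labels it is coETR-complete [5, Theorem 4]. One might conclude that weights are harmless, and that real algebra enters only through constraints on the probabilities.

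The related lower bounds we know of fit this picture. Chonev [3] and Junges et al. [8] encode polynomials using known probabilities and repeated parameters. Closest to our work, Engelen, Junges, Pérez and Suilen [4, Section 3.2] prove that comparing a policy with a portfolio of policies is coETR-complete in rectangular robust MDPs. They show that a maximum over policies can take the place of repeated parameters, an idea that we also use. Their instances specify rational rewards, uncertainty polytopes and the policies to be compared.

**Our contribution.** We make one change to the weighted NWR: the state $v$ is evaluated with weights $\rho_1$ and the state $w$ with weights $\rho_2$. This asks whether one task, started in $w$, always pays at least as well as another, started in $v$. For trivially parametric MDPs we prove the following.

- The problem is coETR-complete for the fixed weights $\rho_1=(379,380,381,401)$ and $\rho_2=(1,381,400,419)$, which order the targets identically (Theorem 2). Unless NP = ETR, no polynomial-time construction can remove these weights as in [5].
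- It is coETR-complete with three targets for $\rho_1=(1,0,0)$ and $\rho_2=(r,1,r)$, for each fixed $r\in\{1/10,1/14,1/18,\dots\}$ (Theorem 1).
- Independently of complexity assumptions, the order of the weights does not determine the answer, and there is no zero-one law (Theorem 3).
- For Markov chains, the problem is in coNP (Proposition 1).

There are two obstacles. First, both sides optimise over all strategies of the same MDP, so an edge meant for one objective is also available to the other. Second, the input contains no numbers, so every constant of the reduction must arise as the optimum of some part of the graph.

## 2 Preliminaries

We write $\bar\theta$ for $1-\theta$. The class ETR consists of the problems that reduce in polynomial time to the existential theory of the reals, and coETR consists of their complements.

### 2.1 Stochastic models

A *trivially parametric MDP* has finitely many states, some of which are absorbing *targets*. Every other state has a non-empty set of enabled actions, each with a non-empty set of successors. A *valuation* independently assigns a full-support distribution on these successors to each state-action pair.

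Given weights $\rho$ on the targets and a valuation, $\mathrm{Rew}_\rho(u)$ is the maximal expected weight of the target reached from $u$. Runs that reach no target have weight $0$.

Our lower bounds use a special case. An *arena* is a finite directed graph with three kinds of vertices:

- *targets*, which have no successors;
- *choice vertices*, where the strategy picks a successor;
- *coins*, which have two successors, called *heads* and *tails*.

A valuation gives each coin its own heads probability in $(0,1)$. An arena is *stopping* if a target is reached almost surely from every vertex, under every valuation and strategy.

We use the following standard facts about stopping arenas with real weights [2, 10]. The function $\mathrm{Rew}_\rho$ is the unique solution of the Bellman equations: it equals $\rho$ at targets, the maximum over the successors at choice vertices, and their weighted average at coins. A *supersolution*, which satisfies these equations with $\ge$, is an upper bound on $\mathrm{Rew}_\rho$. Values are monotone in the weights and commute with increasing affine maps.

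We will place one arena inside another by redirecting the edges that enter a target to some other vertex. By uniqueness, the inner vertices then have the values they would have if that target's weight were the value of the new vertex.

### 2.2 The never-worse relation for two weight functions

**Definition 1.** For non-negative weight functions $\rho_1,\rho_2$, we write $v\trianglelefteq_{\rho_1,\rho_2}w$ if
$$\mathrm{Rew}_{\rho_1}(v)\le \mathrm{Rew}_{\rho_2}(w)\quad\text{for every valuation.}$$

For $\rho_1=\rho_2$ this is the NWR of [5] between two states. When there are three targets $\mathsf a,\mathsf b,\mathsf f$, in this order, we write $\trianglelefteq_r$ for the case $\rho_1=(1,0,0)$ and $\rho_2=(r,1,r)$, with $r\in[0,1]$.

## 3 From Polynomials to Trivially Parametric MDPs

In this section, we attach a number, the *rate*, to certain arenas. We realise the minimum of a polynomial, up to an integer shift, as a rate. We then give two operations for computing with rates.

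### 3.1 Gadgets and their rates

A *gadget* is a stopping arena with targets $\mathsf a,\mathsf b,\mathsf f$ and marked vertices $v,w$. We write $\mathrm{Rew}_{A,B}$ for its values under the weights $(A,B,0)$. The *level* of a vertex $u$ is $\beta(u)=\mathrm{Rew}_{0,1}(u)$, the maximal probability of reaching $\mathsf b$.

Informally, a gadget has rate $\kappa$ if making $w$ miss $\mathsf b$ with a small probability $\varepsilon$ forces $v$ to miss $\mathsf a$ with probability about $\kappa\varepsilon$. To make this precise, define the increasing functions
$$\varphi_\kappa(\theta)=\begin{cases}1-\kappa\bar\theta&\text{if }0<\kappa\le1,\\[2pt] \theta/(1+(\kappa-1)\bar\theta)&\text{if }\kappa\ge1.\end{cases}$$

**Definition 2 (Rate).** A gadget has rate $\kappa$ if both of the following hold.

- **(R1)** For every valuation and all $A,B\ge0$, we have $\mathrm{Rew}_{A,B}(v)\le\max\{\varphi_\kappa(\beta(w))A,\,B\}$.
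- **(R2)** For every $\kappa'>\kappa$ and all $\theta<1$ sufficiently close to $1$, some valuation satisfies $\mathrm{Rew}_{\theta,1}(w)\le\theta$ and $\mathrm{Rew}_{1,0}(v)\ge1-\kappa'\bar\theta$.

The weight $B$ in (R1) and the weight $\theta$ in (R2) account for one objective using the exit meant for the other. This is what lets us nest gadgets.

*Remark 1.* Let $\gamma>0$. If $\mathrm{Rew}_{1,\gamma}(v)\le\gamma$, then $\mathrm{Rew}_{A,B}(v)\le\max\{\gamma A,B\}$ for all $A,B\ge0$. Indeed, $(A,B)\le\max\{A,B/\gamma\}\cdot(1,\gamma)$.

**Lemma 1.** In a gadget of rate $\kappa\le1$, we have $v\trianglelefteq_r w$ if and only if $r\ge1-\kappa$. If $r<1-\kappa$, the inequality of Definition 1 is never violated by more than $1-\kappa-r$.

*Proof.* The right-hand side of that inequality is $1-(1-r)(1-\beta(w))$. By (R1), the left-hand side is at most $1-\kappa(1-\beta(w))$. This proves the "if" direction and the bound. If $\kappa<1-r$, apply (R2) with $\kappa<\kappa'<1-r$. Since $\beta(w)\le\mathrm{Rew}_{\theta,1}(w)\le\theta$, the resulting valuation violates the inequality. ∎

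A *toll leading to $u$* is a coin whose tails is $\mathsf f$ and whose heads is a fresh choice vertex with successors $\mathsf b$ and $u$. Its level equals its heads probability. A single toll leading to $\mathsf a$, marked as both $v$ and $w$, is a gadget $\mathcal T$ of rate $1$.

### 3.2 Encoding a polynomial

Let $p\in\mathbb Z[y_1,\dots,y_n]$. A *test* is a tuple $T=(j;i_1,\dots,i_d)$. Let $P_T(y)$ be the probability of at least $j$ tails in $d$ independent tosses with heads probabilities $y_{i_1},\dots,y_{i_d}$. For fixed indices, abbreviate this to $P_j$. Since $\sum_{j=1}^dP_j$ is the expected number of tails,
$$-\prod_k y_{i_k}=P_1-1,\qquad \prod_k y_{i_k}=\sum_{j=2}^dP_j+\sum_k y_{i_k}-(d-1).$$

Write $p$ as $p(0)$ plus a sum of monomials with coefficients $\pm1$. Pad this sum with $y_i-y_i$ for every $i$, and with $|p(0)|$ further copies of $y_1-y_1$. Applying the identities term by term gives a list of tests with
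$$p(y)=\sum_TP_T(y)+\sum_i m_iy_i-K_0,$$
for integers $m_i\ge1$ and $K_0\ge0$. Let $n_i\ge1$ count the occurrences of index $i$ in the tests. Put
$$m=\sum_i m_i,\qquad K=1+m+\sum_i n_i+K_0 .$$

The gadget $\mathcal P_p$ has a *main line* with three parts.

1. **Prefix.** There are tolls $q_1,\dots,q_{m+1}$. Each leads to the next, and the last leads to the root of the first tree. A choice vertex $Q$ has successors $q_1,\dots,q_m$.

2. **Trees.** Each test $(j;i_1,\dots,i_d)$ has a tree with vertices $s_\omega$, for words $\omega\in\{\mathrm H,\mathrm T\}^{\le d}$. Its *continuation* $u$ is the root of the next tree or, for the last tree, the first check.
   - If $|\omega|<d$, then $s_\omega$ is a *tree coin* of index $i_{|\omega|+1}$. Its heads is a choice between $\mathsf b$ and $s_{\omega\mathrm H}$. Its tails is a choice between $Q$ and a fresh toll leading to $s_{\omega\mathrm T}$.
   - If $|\omega|=d$, then $s_\omega$ is a toll leading to $u$ when $\omega$ has at least $j$ tails. Otherwise $s_\omega=u$.

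   For each $i$, a choice vertex $X_i$ has all tree coins of index $i$ as successors.

3. **Checks.** There is a sequence of coins, $n_i+m_i$ of them of index $i$. The tails of each is $\mathsf f$. Its heads is a choice between $X_i$ and the next check, where $\mathsf a$ comes after the last check.

We let $v=q_1$, and let $w$ be a choice among all tolls and checks.

**Lemma 2.** The gadget $\mathcal P_p$ has rate $\kappa=K+\min_{[0,1]^n}p$, and $\kappa,K\ge1$. For degree at most four, $K$ and the size of $\mathcal P_p$ are linear in $n$ plus the sum of the absolute values of the coefficients.

*Proof (Sketch).* Keeping $\beta(w)\le\theta$ makes each toll cost at least $\bar\theta$. The checks of index $i$ charge for the highest level among the tree coins of that index. Raising the others to the same level is therefore free, and it helps because tests only penalise tails. These coins thus behave like copies of one parameter $y_i$. The prefix removes any gain from lowering the levels of their tails. The total cost is about $\bar\theta(K+p(y))$. Appendix A has the full proof. ∎

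### 3.3 Combining gadgets

The threshold $K$ depends on $p$. The next two operations replace it with an absolute constant.

Let $\mathcal G$ be a gadget with marked vertices $v,w$. Its *shortcut* $\mathrm{Sh}(\mathcal G)$ is built as follows.

- Add a toll $z$ leading to $\mathsf a$.
- Add a coin $c$ whose tails is $z$ and whose heads is a choice between $\mathsf b$ and $v$.
- Redirect to $c$ all edges of $\mathcal G$ that enter $\mathsf b$.
- Mark $v'=c$ and a new choice vertex $w'$ with successors $w$ and $z$.

The result is stopping, since runs leave $\mathcal G$ almost surely and two tails lead from $c$ to $\mathsf f$.

**Lemma 3.** If $\mathcal G$ has rate $\kappa>1/2$, then $\mathrm{Sh}(\mathcal G)$ has rate $1-1/(4\kappa)$. If $\kappa\ge1$, it satisfies (R1) even with the smaller function
$$\psi_\kappa(\theta)=1-\bar\theta\Big(1-\frac{\sqrt\theta}{4\kappa}\Big)$$
in place of $\varphi_{1-1/(4\kappa)}$.

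*Proof (Sketch).* Let $c$ have heads probability $x$. After tails, the toll costs $\bar\theta$. After heads, $\mathcal G$ only has to bridge a level difference of $x\bar\theta$, which costs about $\kappa x\bar\theta$. The minimum of $1-x+\kappa x^2$ is $1-1/(4\kappa)$. Appendix B has the full proof. ∎

*Example 1.* The gadget $\mathrm{Sh}(\mathcal T)$ has three coins and rate $3/4$. So $\trianglelefteq_r$ holds for $r=1/3$ and fails for $r=1/5$, although all six weights are ordered in the same way in both cases. By induction, $\mathrm{Sh}^{j-1}(\mathcal T)$ has rate $\frac12+\frac1{2j}$.

For $k\ge1$, the *series* $\mathrm{Ser}_k(\mathcal G_1,\mathcal G_2)$ redirects the edges of $\mathcal G_1$ that enter $\mathsf a$ to a chain of $k$ tolls, the last leading to $v_2$. Its marked vertices are $v_1$ and a choice $w$ among $w_1$, $w_2$ and the new tolls. It is clearly stopping.

**Lemma 4.** If $\mathcal G_1,\mathcal G_2$ have rates $\kappa_1,\kappa_2\le1$, then $\mathrm{Ser}_k(\mathcal G_1,\mathcal G_2)$ has rate $\kappa_1+k+\kappa_2$.

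*Proof.* Let $\theta=\beta(w)$. It bounds the heads probabilities of the new tolls, and the level of $w_i$ in $\mathcal G_i$ taken alone. Applying (R1) from right to left gives
$$\mathrm{Rew}_{A,B}(v_1)\le\max\{(1-\kappa_1\bar\theta)\,\theta^k(1-\kappa_2\bar\theta)A,\;B\}.$$
Keep one factor $\theta$ and apply $1-t\le1/(1+t)$ to the others. The coefficient of $A$ is then at most $\varphi_{\kappa_1+k+\kappa_2}(\theta)$, which proves (R1).

For (R2), give the new tolls heads probability $\theta$ and use (R2) in both gadgets with this $\theta$. Under the weights $(\theta,1,0)$, each new toll has value $\theta$, so $w$ has value at most $\theta$. The probabilities of failing in the successive parts add up to at most $(\kappa_1'+k+\kappa_2')\bar\theta$, where $\kappa_i'>\kappa_i$ is arbitrary. ∎

## 4 The Complexity of Deciding the Relation

We start with the upper bounds.

**Proposition 1.** For trivially parametric MDPs with non-negative rational weights, deciding $v\trianglelefteq_{\rho_1,\rho_2}w$ is in coETR. If every non-target state has one action, it is in coNP.

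*Proof.* For non-negative weights, $\mathrm{Rew}_\rho$ is the least non-negative supersolution. It is also the increasing limit of the discounted values as the discount factor tends to $1$ [10]. So the relation fails exactly when there are a valuation, a discount factor in $(0,1)$, a solution $U$ of the discounted Bellman equations for $\rho_1$, and a supersolution $V\ge0$ for $\rho_2$, such that $U(v)>V(w)$. This is an existential sentence of polynomial size.

In a Markov chain, first turn the states that cannot reach a target into targets of weight $0$. A *forest* $F$ picks one outgoing edge at each non-target state without creating a cycle. It leads each state $u$ to a target $F(u)$. Draw $F$ with probability proportional to the product of its edge probabilities. By the Markov chain tree formula [6, Chapter 6], $F(u)$ is distributed as the target that the chain reaches from $u$.

Thus $\mathrm{Rew}_{\rho_1}(v)-\mathrm{Rew}_{\rho_2}(w)$ is an average of the numbers $\rho_1(F(v))-\rho_2(F(w))$. Any one forest can be given probability arbitrarily close to $1$. The relation therefore fails exactly when one of these numbers is positive, and that forest is a certificate. ∎

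For hardness, we need a version of a known result (see [11]) with small coefficients. Appendix C proves this version.

**Lemma 5.** Deciding whether $p\ge0$ on $[0,1]^n$ is coETR-hard for polynomials of degree at most four with integer coefficients written in unary.

### 4.1 Three targets

Given such a polynomial, take $K$ and $\kappa$ from Lemma 2 and let
$$\mathcal G_{p,k}=\mathrm{Sh}\Big(\mathrm{Ser}_k\big(\mathrm{Sh}(\mathcal P_p),\ \mathrm{Sh}^{2K-1}(\mathcal T)\big)\Big).$$
For fixed $k$, it can be built in polynomial time. By Lemmas 2–4 and Example 1, the series has rate
$$\lambda=k+\frac32+\frac1{4K}-\frac1{4\kappa},\tag{1}$$
and $\mathcal G_{p,k}$ has rate $1-1/(4\lambda)$. Note that $\lambda\ge k+3/2$ if and only if $p\ge0$ on $[0,1]^n$.

**Theorem 1.** Fix an integer $k\ge1$ and let $r=1/(4k+6)$. Given a trivially parametric MDP with three targets and states $v,w$, deciding $v\trianglelefteq_r w$ is coETR-complete. Hardness holds for stopping arenas.

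*Proof.* By Lemma 1, the relation holds in $\mathcal G_{p,k}$ if and only if $r\ge1/(4\lambda)$, that is, $\lambda\ge k+3/2$. Apply Lemma 5 and Proposition 1. ∎

### 4.2 Four targets in the same order

In Theorem 1, the objectives disagree on whether $\mathsf a$ or $\mathsf b$ is better. We remove this disagreement by replacing $\mathsf a$ with a lottery that they value differently.

Start from $\mathcal G_{p,1}$, and rename $\mathsf f$ as $t_1$ and $\mathsf b$ as $t_2$. Add targets $t_0,t_3$ and a coin $e$ with heads $t_3$ and tails $t_0$. Turn $\mathsf a$ into a choice between $t_1$ and $e$. Finally, add a choice vertex $w'$ with successors $w$ and $e$.

**Theorem 2.** Fix the weights
$$\rho_1=(379,380,381,401),\qquad\rho_2=(1,381,400,419)$$
on targets $t_0,t_1,t_2,t_3$. Deciding $\trianglelefteq_{\rho_1,\rho_2}$ between two given states of a trivially parametric MDP with these targets is coETR-complete. Hardness holds for stopping arenas.

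*Proof.* We show that $v\trianglelefteq_{\rho_1,\rho_2}w'$ if and only if $\lambda\ge5/2$. Write $\mathrm{Rew}_{\rho_1}=380+20U$ and $\mathrm{Rew}_{\rho_2}=381+19V$. Then $U$ and $V$ are the values for the weights $(-\frac1{20},0,\frac1{20},\frac{21}{20})$ and $(-20,0,1,2)$. With $t=V(w')$, the inequality to be decided is
$$U(v)\le1-\tfrac{19}{20}\bar t.\tag{2}$$
Whatever the heads probability of $e$, we have $U(e)=1-\frac1{20}(1-V(e))$.

*Suppose $\lambda\ge5/2$, and fix a valuation.* Let $\theta$ be the level of $w$ in $\mathcal G_{p,1}$. Since $V(\mathsf a)\ge0$, we have $t\ge V(w)\ge\theta\ge0$. Since also $t\ge V(e)$, we get $0\le U(\mathsf a)\le1-\bar t/20$. Lemma 3 gives
$$U(v)\le\max\{\psi_\lambda(\theta)(1-\bar t/20),\ 1/20\}.$$
The term $1/20$ satisfies (2) because $t\ge0$. If $t\ge1$, the other term satisfies it because $\psi_\lambda\le1$.

If $t<1$, then $\sqrt\theta\le1-\bar\theta/2$ and $\bar\theta\ge\bar t$ give $\psi_\lambda(\theta)\le1-\frac9{10}\bar t-\frac1{20}\bar t^{\,2}$. Now (2) follows from
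$$\Big(1-\frac{9\bar t}{10}-\frac{\bar t^{\,2}}{20}\Big)\Big(1-\frac{\bar t}{20}\Big)=1-\frac{19\bar t}{20}-\frac{\bar t^{\,2}}{200}+\frac{\bar t^{\,3}}{400}\le1-\frac{19\bar t}{20}.$$

*Suppose $\lambda<5/2$.* Then $\mathcal G_{p,1}$ has rate below $9/10$. Take $\theta$ and a valuation from (R2) with $\kappa'<9/10$. Give $e$ heads probability $(20+\theta)/22$. Then $V(e)=V(\mathsf a)=\theta$ and $V(w)\le\theta$, so $t=\theta$. However,
$$U(v)\ge(1-\kappa'\bar\theta)(1-\bar\theta/20)>1-\tfrac{19}{20}\bar\theta,$$
which violates (2). Lemma 5 and Proposition 1 complete the proof. ∎

Since the ordinary NWR of trivially parametric MDPs is in coNP [5, 9], we obtain the following limit on weight removal.

**Corollary 1.** Unless NP = ETR, the problem of Theorem 2 has no polynomial-time many-one reduction to the NWR of trivially parametric MDPs, weighted or not.

## 5 Dependence on the Weights

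The same gadgets show, unconditionally, how far the relation is from being determined by an order or obeying a zero-one law.

**Theorem 3.**

1. For every real algebraic number $\zeta$, there are a gadget and a number $r^*\in(0,1)$ with $\mathbb Q(r^*)=\mathbb Q(\zeta)$, such that $v\trianglelefteq_r w$ holds exactly when $r\ge r^*$.
2. For every $N\ge1$, there is a gadget with $O(N)$ vertices in which $v\trianglelefteq_{1/10}w$ fails, but no valuation violates the inequality by more than $2^{-2^N}$.

*Proof.* For the first claim, apply an invertible rational affine map so that $\zeta\in(0,1)$ is the only root in $[0,1]$ of its minimal polynomial $h\in\mathbb Z[y]$. Since $h'(\zeta)\ne0$, there are $g\in\mathbb Z[y]$ and an integer $D\ge1$ with $g(\zeta)h'(\zeta)=D$.

The polynomial $D(y-\zeta)-gh$ vanishes to order at least two at $\zeta$. On $[0,1]$, the polynomial $h^2$ is at least a positive multiple of $(y-\zeta)^2$. Hence, for a large integer $M$, the polynomial $p=Dy-gh+Mh^2$ has minimum $D\zeta$ on $[0,1]$. By Lemmas 1–3, the gadget $\mathrm{Sh}(\mathcal P_p)$ has threshold $r^*=1/(4(K+D\zeta))$.

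For the second claim, take the polynomial $p_N$ of Appendix C, whose minimum lies in $[-2^{-2^N},0)$. The gadget $\mathcal G_{p_N,1}$ has $O(N)$ vertices. By (1) and $\kappa,K\ge1$, we have $\lambda=5/2-\delta$ with $0<\delta\le2^{-2^N}$. By Lemma 1, the relation fails, and it does so by at most $1/(4\lambda)-1/10=\delta/(10\lambda)\le\delta$. ∎

## 6 Conclusions

The removal of weights in [5] relies on both states being evaluated by the same weight function. With two functions, even fixed and identically ordered ones, comparing states of a trivially parametric MDP is as hard as the NWR with arbitrary polynomial labels.

Three cases are not settled by our proofs: the unweighted comparison $\trianglelefteq_0$ of two targets, three targets ranked in the same order, and acyclic MDPs.

## A Proof of Lemma 2

The size bounds and $K\ge1$ are immediate from the construction. No cycle consists only of choice vertices. From any coin, at most two successive tails lead to $\mathsf f$, whatever the strategy. So $\mathcal P_p$ is stopping.

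For $y\in[0,1]^n$, define
$$E_\theta(y)=\theta^{\,1+m+\sum_in_i}\prod_T\big(1-\bar\theta P_T(y)\big)\prod_i(1-\bar\theta y_i)^{m_i}.$$
This is a product of factors $1-\bar\theta t$ with $t\in[0,1]$. The numbers $t$ sum to $K+p(y)$, and at least one of them is $1$. Hence $\kappa\ge1$. Keeping one factor $\theta$ and bounding the others as in Lemma 4, we obtain
$$1-\bar\theta\,(K+p(y))\le E_\theta(y)\le\varphi_\kappa(\theta).\tag{3}$$

### A.1 Proof of (R2)

Choose $y\in(0,1)^n$ with $K+p(y)\le\kappa'$. Let $\theta\in(0,1)$ and $\ell_i=\theta/(1-\bar\theta y_i)\in(\theta,1)$. We assign heads probabilities as follows.

| Coin | Heads probability | Value under $(\theta,1,0)$ |
|---|---|---|
| toll | $\theta$ | $\theta$ |
| tree coin of index $i$ | $\ell_iy_i$ | $\ell_i$ |
| check of index $i$ | $\theta/\ell_i$ | $\theta$ |

Extend the last column to choice vertices by taking maxima. It then solves the Bellman equations, because $\ell_iy_i+(1-\ell_iy_i)\theta=\ell_i$. Thus $\mathrm{Rew}_{\theta,1}(w)=\theta$.

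Consider the strategy that never moves to $\mathsf b$, $Q$ or any $X_i$. From a tree coin $s_\omega$ of index $i$, it continues to $s_{\omega\mathrm H}$ with probability $\ell_iy_i$. It continues to $s_{\omega\mathrm T}$ with probability $(1-\ell_iy_i)\theta=\ell_i(1-y_i)$. So it passes the tree of $T$ with probability $(1-\bar\theta P_T(y))\prod_k\ell_{i_k}$.

The prefix contributes $\theta^{m+1}$, and the checks contribute $\prod_i(\theta/\ell_i)^{n_i+m_i}$. The strategy therefore reaches $\mathsf a$ with probability $E_\theta(y)$, which is at least $1-\kappa'\bar\theta$ by (3).

### A.2 Proof of (R1)

Fix any valuation, and put
$$\theta=\beta(w),\qquad\mu=\beta(Q),\qquad\ell_i=\beta(X_i).$$
Then $0<\mu\le\theta<1$. Both successors of a tree coin have level at least $\mu$, so $\mu\le\ell_i\le1$. We can thus define $y_i\in[0,1]$ by
$$\frac{\mu}{\ell_i}=1-\bar\mu y_i,\qquad\text{equivalently}\qquad \ell_i(1-y_i)=\frac{(1-\ell_i)\mu}{1-\mu}.\tag{4}$$
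Every toll has heads probability at most $\theta$. For $q_1,\dots,q_m$ it is at most $\mu$. A check of index $i$ has heads probability at most $\theta/\ell_i$.

**A candidate supersolution.** Set $H(\mathsf a)=1$, and define $H$ backwards along the main line. For a tree coin of index $i$, let
$$H(s_\omega)=\ell_i\big(y_iH(s_{\omega\mathrm H})+(1-y_i)H(s_{\omega\mathrm T})\big).$$
For a toll or check, multiply the $H$-value of the vertex it leads to (for a check, the next check or $\mathsf a$) by:

- $\mu$, for $q_1,\dots,q_m$;
- $\theta$, for $q_{m+1}$ and the tolls at the leaves;
- its actual heads probability, in all other cases.

Let $\gamma=H(v)>0$. Set $H(\mathsf b)=\gamma$ and $H(\mathsf f)=0$, and take maxima at choice vertices.

In the tree of a test with continuation $u$, we have
$$H(s_\omega)=H(u)\,(1-\bar\theta P_\omega)\prod_{k>|\omega|}\ell_{i_k}.\tag{5}$$
Here $P_\omega$ is the probability of at least $j$ tails in total when $\omega$ is extended by independent tosses with heads probabilities $y_{i_k}$. Three properties follow.

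1. $H(s_\omega)\le H(u)$, and $H$ is non-decreasing along the sequence of prefix tolls, roots and checks.
2. $H(s_\omega)$ is at least $\theta$ times the $H$-value of its root. Hence $H(s_\omega)\ge H(q_{m+1})\ge\gamma$.
3. $H(s_{\omega\mathrm H})\ge H(s_{\omega\mathrm T})$.

**Verification at tolls and checks.** By properties 1 and 2, the option $\mathsf b$ never beats the other successor of a choice vertex. By property 1, neither does the option $X_i$. The bounds on the heads probabilities then give the Bellman inequality at all tolls and checks.

**Verification at tree coins.** Let $s_\omega$ have index $i$ and heads probability $x$. Write $H_1=H(s_{\omega\mathrm H})$ and $H_0=H(s_{\omega\mathrm T})$. Let $x'$ be the heads probability of the toll on its tails side.

The tails vertex has level $\nu=\max\{\mu,x'\}$. By property 2, its $H$-value is
$$\max\{\mu H(q_{m+1}),\,x'H_0\}\le\nu H_0 .$$
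The coin itself has level $\ell=x+(1-x)\nu\le\ell_i$. By (4),
$$(1-x)\nu=\frac{(1-\ell)\nu}{1-\nu}\ge\frac{(1-\ell_i)\mu}{1-\mu}=\ell_i(1-y_i).$$
Using property 3, the average of $H$ over its successors is at most
$$\begin{aligned}xH_1+(1-x)\nu H_0&=\ell H_1-(1-x)\nu\,(H_1-H_0)\\&\le\ell_iH_1-\ell_i(1-y_i)(H_1-H_0)=H(s_\omega).\end{aligned}$$
So $H$ is a supersolution, and $\mathrm{Rew}_{1,\gamma}(v)\le\gamma$.

**Bounding $\gamma$.** By (5) and the bound on the checks,
$$\begin{aligned}\gamma&\le\mu^m\,\theta\prod_T(1-\bar\theta P_T(y))\prod_i\ell_i^{\,n_i}(\theta/\ell_i)^{n_i+m_i}\\&=\theta^{\,1+m+\sum_in_i}\prod_T(1-\bar\theta P_T(y))\prod_i(\mu/\ell_i)^{m_i}.\end{aligned}$$
By (4), $\mu/\ell_i\le1-\bar\theta y_i$. Hence $\gamma\le E_\theta(y)\le\varphi_\kappa(\theta)$, and Remark 1 gives (R1). ∎

## B Proof of Lemma 3

### B.1 Proof of (R1)

Fix a valuation. Let $x$ and $s$ be the heads probabilities of $c$ and $z$. Put $\theta=\beta(w')\ge s$ and $\ell=\beta(c)=x+(1-x)s$.

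Let $\gamma=\psi_\kappa(\theta)$ if $\kappa\ge1$, and $\gamma=\varphi_{1-1/(4\kappa)}(\theta)$ otherwise. In both cases $0<\theta\le\gamma\le1$. Write $U=\mathrm{Rew}_{1,\gamma}$. By Remark 1, it suffices to prove $U(c)\le\gamma$.

Suppose that $U(c)>\gamma$. We have
$$U(c)=x\max\{\gamma,U(v)\}+(1-x)s .$$
Since $s\le\gamma$, this forces $U(v)>U(c)$. Since $U\le1$, it also gives $\ell\ge U(c)>\theta$.

The exit $\mathsf b$ of $\mathcal G$ has been redirected to a vertex of level $\ell$. So the level of $w$ in $\mathcal G$ taken alone is at most $\theta/\ell$. By (R1) for $\mathcal G$, we get $U(v)\le\max\{\varphi_\kappa(\theta/\ell),U(c)\}$. As $U(v)>U(c)$, this means $U(v)\le\varphi_\kappa(\theta/\ell)$.

Let $\xi=(\ell-\theta)/\bar\theta$ and $\eta=\kappa\xi$. Since $s\le\theta$, we have $x=(\ell-s)/(1-s)\ge\xi$. Therefore
$$1-U(c)\ge1-\ell+x\big(1-\varphi_\kappa(\theta/\ell)\big)\ge(1-\xi)\bar\theta+\xi\big(1-\varphi_\kappa(\theta/\ell)\big).$$

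If $\kappa<1$, then $1-\varphi_\kappa(\theta/\ell)=\eta\bar\theta/\ell\ge\eta\bar\theta$, and so
$$\frac{1-U(c)}{\bar\theta}\ge1-\frac{\eta(1-\eta)}\kappa\ge1-\frac1{4\kappa}.$$

If $\kappa\ge1$, then $1-\varphi_\kappa(\theta/\ell)=\eta\bar\theta/(\theta+\eta\bar\theta)$, and so
$$\frac{1-U(c)}{\bar\theta}\ge1-\frac1\kappa\cdot\frac{\theta\eta(1-\eta)}{\theta+\eta\bar\theta}\ge1-\frac{\sqrt\theta}{4\kappa}.$$
The last step is clear for $\eta\ge1$. For $\eta<1$, it follows from $\theta+\eta\bar\theta=\theta(1-\eta)+\eta\ge2\sqrt{\theta\eta(1-\eta)}$ and $\eta(1-\eta)\le1/4$.

In both cases $U(c)\le\gamma$, a contradiction.

### B.2 Proof of (R2)

Give $z$ heads probability $\theta$ and $c$ heads probability $x=1/(2\kappa)<1$. Put $\ell=\theta+x\bar\theta$, and fix $\kappa''>\kappa$. As $\theta\to1$, also $\theta/\ell\to1$. We may therefore use in $\mathcal G$ the valuation that (R2) provides for $\kappa''$ and $\theta/\ell$.

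Under the weights $(\theta,1,0)$, the values of $z$ and $c$ are $\theta$ and $\ell$. The value of $w$ is $\ell$ times its value in $\mathcal G$ under $(\theta/\ell,1,0)$, so it is at most $\theta$. Hence $\mathrm{Rew}_{\theta,1}(w')\le\theta$. Moreover,
$$\mathrm{Rew}_{1,0}(c)\ge x\big(1-\kappa''(1-\theta/\ell)\big)+(1-x)\theta=1-\bar\theta\Big(1-x+\frac{\kappa''x^2}{\ell}\Big).$$
The last bracket tends to $1-1/(4\kappa)$ as $\kappa''\to\kappa$ and $\theta\to1$. ∎

## C Proof of Lemma 5

We use two published results.

- It is ETR-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution in $[1/2,2]^n$ [1].
- Suppose an integer polynomial in $k$ variables, of degree $d$ and coefficient bitsize at most $\tau$, is positive on the simplex $\{x\ge0,\ \sum_i x_i\le1\}$. Then its minimum there is at least $2^{-(\tau+1)d^{k+1}}d^{-(k+1)d^{k+1}}$ [7, Theorem 1].

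**A polynomial with a tiny negative minimum.** Following the repeated-squaring argument of [11, Lemma 2.7], let $z_0=1/4$ and
$$p_N(z_1,\dots,z_N)=256\sum_{k=1}^N(z_k-z_{k-1}^2)^2-z_N^2 .$$
Its coefficients are bounded integers. It is negative at the point with $z_k=z_{k-1}^2$ for all $k$.

Suppose $p_N(z)<0$ with $z\in[0,1]^N$, and put $\varepsilon=z_N/16>0$. Then $z_k\le z_{k-1}^2+\varepsilon\le2\max\{z_{k-1}^2,\varepsilon\}$. By induction, $z_k\le\max\{2^{-2^k-1},2\varepsilon\}$. Since $z_N>2\varepsilon$, we get $z_N\le2^{-2^N-1}$. Hence
$$-2^{-2^N}\le\min_{[0,1]^N}p_N<0 .$$

**The reduction.** Take a system as above. Substitute $X_i=1/2+3nx_i$, and add the equations $2n(x_i+x_i')=1$. The non-negative solutions of the new system correspond to the solutions of the old one in $[1/2,2]^n$.

Multiply each equation by $4$, and let $F(x,x')$ be the sum of the squared differences of the two sides. It has degree at most four and polynomially bounded integer coefficients.

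If the system is solvable, then $F$ has minimum $0$ on the unit cube. Otherwise $F$ is positive on the simplex. At points of the cube outside the simplex, some $x_i+x_i'$ exceeds $1/n$, so $F>1$. By [7], we can compute a polynomially bounded $N$ such that, in the unsolvable case, $F\ge2^{-2^N}$ on the whole cube.

Therefore $F(x,x')+p_N(z)$ is non-negative on the unit cube if and only if the system is unsolvable. ∎
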